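\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Single Crossing Is Exactly What Prevents\\ Pure-Strategy Leapfrogging in Every Electorate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two parties \textit{mutually leapfrog} when each announces a platform on the far side of its rival's ideal point.
In a spatial model with abstention and office-first parties, Ray and Pai (2026) exclude this in pure-strategy equilibrium under a sufficient condition on single-peaked party preferences.
We find the exact condition in their model.
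No electorate supports a leapfrogging pure-strategy equilibrium if and only if party preferences are single crossing.
On a finite policy set, this means that one increasing change of scale makes both parties' utilities symmetric.
The same condition excludes leapfrogging in correlated equilibrium when the parties' values for a tie sum to the value of a win, as with a coin toss.
For any other sum, given enough policies beyond both ideal points, some electorate has a correlated equilibrium that leapfrogs with probability one.
We also determine the tie values for which single crossing excludes leapfrogging in mixed-strategy equilibrium.
For the remaining values it bounds the probability by $1/4$, and the bound is attained.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

What must be true of two parties' ideologies if no electorate can make them trade places? Such reversals are uncommon in practice \citep{adams2001}. Yet \citet{RayPai2026} show that single-peaked preferences do not exclude them when voters abstain out of alienation, as in \citet{Anderson1992} and \citet{Llavador2000}. In their model parties care first about office and then about their own platforms. Their main theorem excludes \textit{mutual leapfrogging} in pure-strategy equilibrium when the parties agree on every comparison between a move to the left and a move to the right of their ideal points. This note finds the weakest condition on the parties that gives the same conclusion, and determines how far that conclusion extends when parties randomize.

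We first measure how much freedom abstention creates. With fixed participation, mutual leapfrogging is impossible even in correlated equilibrium. With abstention, voters on a line can produce any pattern of vote margins on a finite set of policies. This is an analogue of the theorems of \citet{McGarvey1953} and \citet{Debord1987} for unrestricted preferences. That indifference among distant alternatives can create majority cycles on a line was already known \citep{Cantala2004,FitzsimmonsLackner2020}. \citet{WolfMeir2026} study a different effect of abstention, the polarization of candidates who have no ideology.

The exact condition on the parties is \textit{single crossing}, in the strict form familiar from \citet{MilgromShannon1994} and \citet{GansSmart1996}. If it holds, no electorate has a leapfrogging pure-strategy equilibrium. If it fails, an electorate of two voters has one. Among strict single-peaked preferences on \(m\) policies, the condition of Ray and Pai covers an exponentially small share of the single-crossing pairs. On a finite policy set, single crossing holds exactly when both parties have symmetric utilities after a common increasing change of scale. The closest result to this last one is due to \citet{ChenGrottke2021}, who give a one-dimensional Euclidean representation of any two strict single-peaked orders. Here the representation must respect the given order of policies, and indifference is allowed.

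Once parties randomize, the value of a tie matters. Normalize a win to one and a loss to zero. If the two tie values sum to one, single crossing excludes leapfrogging in every correlated equilibrium. If they do not, and there are enough policies beyond both ideal points, no condition on the parties' rankings does so for all electorates. For mixed-strategy equilibrium, single crossing suffices precisely when some party values a tie above one half or both value it at one half. Otherwise it permits leapfrogging with probability \(1/4\), and with no other positive probability.

Section \ref{sec:model} recalls the model and adds randomization. Section \ref{sec:abstention} describes the outcomes that abstention permits and gives a mixed-strategy example. Section \ref{sec:crossing} proves the characterization. Section \ref{sec:ties} treats general tie values.

\section{Model}
\label{sec:model}

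We work in the model of \citet{RayPai2026} and identify each policy with its index. The policy set \(X\) is then a finite or infinite interval of integers. Parties \(A\) and \(B\) have ideal points \(\tau_A<\tau_B\) in \(X\) and complete, transitive preferences \(\succeq_A\) and \(\succeq_B\) over \(X\).

\begin{axiom}[Single-peakedness]
\label{ax:sp}
For \(i\in\{A,B\}\), we have \(y\succ_i x\) whenever \(x<y\le\tau_i\) or \(\tau_i\le y<x\).
\end{axiom}

Axiom \ref{ax:sp} is maintained throughout. It implies that an indifference class has at most two members, and that two such members lie on opposite sides of the ideal point. In a \emph{platform profile} \((s,t)\in X\times X\), party \(A\) announces \(s\) and party \(B\) announces \(t\).

\subsection*{Electoral outcomes}

An \emph{electorate} is a finite set of voters. Voter \(v\) has a strict single-peaked ranking of \(X\) and an attraction interval \(A_v\subseteq X\) containing her peak. We say that she \emph{accepts} the policies in \(A_v\). She is \emph{active} when she accepts at least one of the two platforms. If the platforms differ, each active voter supports the one she ranks higher. If they coincide, nobody votes.

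The \emph{margin} \(M(x,y)\) is the number of votes for \(x\) minus the number for \(y\) when these are the platforms. Thus \(M(x,y)=-M(y,x)\). Policy \(x\) \emph{beats}, \emph{ties}, or \emph{loses to} \(y\) according as \(M(x,y)\) is positive, zero, or negative.

\subsection*{Party objectives}

The \emph{electoral payoff} of party \(i\) from announcing \(x\) against \(y\) is
\[
u_i(x,y)=
\begin{cases}
1, & M(x,y)>0,\\
\lambda_i, & M(x,y)=0,\\
0, & M(x,y)<0,
\end{cases}
\]
where \(\lambda_i\in(0,1)\) is its \emph{tie value}. If a tie is settled by a lottery for office, fair or not, then \(\lambda_A+\lambda_B=1\). Other sums arise if a tie leads to a costly rerun or to valued power sharing.

For a distribution \(\nu\) of the opponent's platform, write \(u_i(x,\nu)=\sum_y\nu(y)u_i(x,y)\). A maximizer of \(u_i(\cdot,\nu)\) is an \emph{electoral best reply} to \(\nu\). It is a \emph{best reply} if, in addition, party \(i\) weakly prefers it to every other electoral best reply. Against a single platform this is the office-first objective of Ray and Pai, whatever the tie values.

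Let \(\mu\) be a probability distribution on \(X\times X\). Denote its marginals by \(\mu_A,\mu_B\) and their supports by \(S_A,S_B\). Following \citet{Aumann1974}, we call \(\mu\) a \emph{correlated equilibrium} if each \(s\in S_A\) is a best reply for \(A\) to the conditional distribution \(\mu(\cdot\mid s)\) of \(B\)'s platform, and likewise for each \(t\in S_B\). A \emph{mixed-strategy equilibrium} is a correlated equilibrium with independent platforms. A \emph{pure-strategy equilibrium} is one concentrated on a single profile. Let \(U_i\) be party \(i\)'s expected electoral payoff in a correlated equilibrium. Averaging the best-reply conditions gives
\begin{equation}
\label{eq:average}
U_A\ge u_A(x,\mu_B)\quad\text{and}\quad U_B\ge u_B(x,\mu_A)\qquad\text{for all }x\in X.
\end{equation}

\begin{definition}
A profile \((s,t)\) has \emph{reversed order} if \(t<s\), and exhibits \emph{mutual leapfrogging} if \(t<\tau_A<\tau_B<s\). It is \emph{envy-free} if \(s\succeq_A t\) and \(t\succeq_B s\).
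\end{definition}

Envy-freeness makes no reference to voters. It nevertheless identifies the possible pure-strategy equilibria. Part (i) below and the ``only if'' direction of part (ii) are the argument of \citet[Proposition 1]{RayPai2026}.

\begin{proposition}[The possible equilibrium profiles]
\label{prop:envy}
\leavevmode
\begin{enumerate}
\item[(i)] An envy-free profile with reversed order exhibits mutual leapfrogging.
\item[(ii)] A profile is a pure-strategy equilibrium for some electorate if and only if it is envy-free. Two voters suffice.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let \(t<s\). If \(\tau_A\le t\), then \(t\succ_A s\). If \(s\le\tau_B\), then \(s\succ_B t\). Envy-freeness excludes both cases.

(ii) Either party can secure a tie by copying its rival. So an equilibrium is tied, and neither party can strictly prefer its rival's platform. Conversely, let \((s,t)\) be envy-free. Take one voter with peak \(s\) who accepts only \(s\), and one with peak \(t\) who accepts only \(t\). Then \(s\) and \(t\) tie, and every other policy loses to both. The only deviation that avoids a loss is to copy the rival, and it is not profitable.
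\end{proof}

\section{Abstention permits any pattern of vote margins}
\label{sec:abstention}

\citet[Proposition 2]{RayPai2026} exclude mutual leapfrogging in pure strategies when participation is fixed. We first extend their result to correlated equilibrium. The examples that follow therefore depend on abstention.

\begin{proposition}
\label{prop:fixed}
Suppose the set of active voters is the same for all pairs of distinct platforms. Then, for any tie values, mutual leapfrogging has probability zero in every correlated equilibrium.
\end{proposition}

\begin{proof}
Let \(n\) voters be active. If \(n=0\), every election is tied and each party announces its ideal point. Otherwise list the active voters' peaks as \(\theta_1\le\cdots\le\theta_n\), and put \(l=\theta_{\lceil n/2\rceil}\) and \(r=\theta_{\lfloor n/2\rfloor+1}\).

Fix a party \(i\), let \(z=\max\{r,\tau_i\}\), and let \(x>z\). We claim that \(u_i(z,y)\ge u_i(x,y)\) for all \(y\). If \(y<z\), every voter who prefers \(x\) to \(y\) also prefers \(z\) to \(y\), because a single-peaked voter never ranks the middle one of three policies last. For \(y\ge z\), note that more than half of the peaks are at most \(z\). Hence \(z\) beats every \(y>z\), and against \(y=z\) it ties while \(x\) loses. This proves the claim. Since \(z\succ_i x\), policy \(x\) is never a best reply. Together with the mirror argument, this shows that
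\[
\min\{l,\tau_i\}\le x\le\max\{r,\tau_i\}\qquad\text{for all }x\in S_i.
\]

Suppose a profile with \(t<\tau_A<\tau_B<s\) has positive probability. These bounds give \(l\le t\) and \(s\le r\). Then both ideal points, and hence both supports, lie in \([l,r]\). Since \(l<r\), half of the peaks are at most \(l\) and half are at least \(r\). Any two policies in \([l,r]\) therefore tie. Party \(A\) gains by replacing \(s\) with \(\tau_A\), a contradiction.
\end{proof}

When participation can vary, single-peaked voters impose no structure on margins over a finite set. This holds even if they rank policies by distance and abstain beyond a personal radius.

\begin{proposition}
\label{prop:margins}
Let \(Y\subseteq X\) be finite and nonempty, and let \(M^*:Y\times Y\to\mathbb Z\) satisfy \(M^*(x,y)=-M^*(y,x)\). There is an electorate whose margins on \(Y\) equal \(M^*\), and for which every policy in \(Y\) beats every policy outside \(Y\). Each of its voters ranks policies by distance from some real number and accepts exactly those within some radius of that number.
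\end{proposition}

\begin{proof}
For \(l\le r\) in \(Y\), let voter \(v^{\pm}(l,r)\) rank policies by distance from \((l+r)/2\pm1/4\), with radius \((r-l)/2+1/4\). Her ranking is strict, and she accepts exactly \(l,\ldots,r\). Let \(C\) be the set of margin matrices on \(Y\) generated by electorates of such voters. Merging electorates adds their margins, so \(C\) is closed under addition.

Voter \(v^-(y,y)\) generates the matrix \(D_y(x,x')=\mathbf 1_{\{x=y\}}-\mathbf 1_{\{x'=y\}}\). Since \(\sum_{y\in Y}D_y=0\) on \(Y\times Y\), the set \(G=C\cap(-C)\) is an additive group containing every \(D_y\).

For \(l<r\) in \(Y\), let \(E_{lr}\) have entry \(1\) at \((l,r)\), entry \(-1\) at \((r,l)\), and zeros elsewhere. We show by induction on \(r-l\) that \(E_{lr}\in G\). Voter \(v^-(l,r)\) prefers \(l\) to \(r\), and prefers each policy she accepts to each policy she does not. Her margin matrix is therefore
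\[
E_{lr}+\sum_{y\in Y\cap[l,r]}D_y+\sum\pm E_{l'r'},
\]
where the last sum runs over pairs \(l'<r'\) in \(Y\cap[l,r]\) other than \((l,r)\). Both sums belong to \(G\), the second by induction. Adding their negatives gives \(E_{lr}\in C\). Voter \(v^+(l,r)\) prefers \(r\) to \(l\), and the same argument gives \(-E_{lr}\in C\).

The matrix \(M^*\) is an integer combination of the \(E_{lr}\), so some electorate generates it. Let \(K\) exceed the size of that electorate, and add \(K\) copies of \(v^-(y,y)\) for each \(y\in Y\). Margins within \(Y\) do not change. Each policy in \(Y\) gains a margin of \(K\) against each policy outside \(Y\), and so beats it.
\end{proof}

We now use Proposition \ref{prop:margins} to show that symmetric utilities, which exclude leapfrogging in pure strategies, need not do so in mixed strategies. Suppose \(\lambda_A\le1/2\) and \(\lambda_B<1/2\). Let \(X=\{1,\ldots,9\}\), \(\tau_A=4\), and \(\tau_B=5\), and let each party rank policies by distance from its ideal point. Take \(Y=\{1,2,6,9\}\) and an electorate in which
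\[
6\text{ beats }1,\qquad 1\text{ beats }2,\qquad 2\text{ beats }9,\qquad 9\text{ beats }6,
\]
the pairs \(\{2,6\}\) and \(\{1,9\}\) tie, and policies outside \(Y\) lose to those in \(Y\). Let \(\mu_A\) be uniform on \(\{2,6\}\) and \(\mu_B\) uniform on \(\{1,9\}\). The electoral payoffs are
\[
\begin{array}{c|ccccc}
 & 1 & 2 & 6 & 9 & \text{other}\\
\hline
u_A(\cdot,\mu_B) & \lambda_A & 1/2 & 1/2 & \lambda_A & 0\\
u_B(\cdot,\mu_A) & 1/2 & \lambda_B & \lambda_B & 1/2 & 0
\end{array}
\]
Policies \(2\) and \(6\) are electoral best replies for \(A\), which is indifferent between them and prefers both to \(1\) and \(9\). The only electoral best replies for \(B\) are \(1\) and \(9\), between which it is indifferent. So \(\mu_A\times\mu_B\) is a mixed-strategy equilibrium. The profile \((6,1)\) exhibits mutual leapfrogging and has probability \(1/4\). The mirror image of this example covers \(\lambda_A<1/2\) and \(\lambda_B\le1/2\).

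\section{Single crossing}
\label{sec:crossing}

Write \(R_i(a)=\tau_i+a\) and \(L_i(b)=\tau_i-b\). The hypothesis of \citet[Theorem 1]{RayPai2026} is the first of the next two axioms. We replace it by the second.

\begin{axiom}[Cross-side agreement]
\label{ax:agree}
Let \(a,b\) be positive integers with \(R_i(a),L_i(b)\in X\) for both parties. Then \(R_i(a)\succeq_i L_i(b)\) holds for both parties or for neither, and the same is true of \(L_i(b)\succeq_i R_i(a)\).
\end{axiom}

\begin{axiom}[Single crossing]
\label{ax:sc}
If \(t<s\) and \(s\succeq_A t\), then \(s\succ_B t\).
\end{axiom}

Axiom \ref{ax:sc} says that no envy-free profile has reversed order. It compares the parties on the same pair of policies and involves no counting of steps. It is much less demanding than Axiom \ref{ax:agree}.

\begin{proposition}
\label{prop:count}
\leavevmode
\begin{enumerate}
\item[(i)] Axiom \ref{ax:agree} implies Axiom \ref{ax:sc}.
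\item[(ii)] Let \(X=\{1,\ldots,m\}\) with \(m\ge2\). Among the pairs of strict single-peaked orders with \(\tau_A<\tau_B\), exactly \(\binom{2m-1}{m-2}\) satisfy Axiom \ref{ax:sc}, and at most \(m2^m\) satisfy Axiom \ref{ax:agree}.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose \((s,t)\) is envy-free and \(t<s\). By Proposition \ref{prop:envy}(i), \(s=R_B(a)\) and \(t=L_A(b)\) for some \(a,b>0\). The policies \(R_A(a)\) and \(L_B(b)\) lie between \(t\) and \(s\), hence in \(X\). We have \(R_A(a)\succ_A s\succeq_A L_A(b)\). Axiom \ref{ax:agree} then gives \(s=R_B(a)\succeq_B L_B(b)\succ_B t\), a contradiction.\footnote{This adapts the chain of comparisons in the proof of \citet[Theorem 1]{RayPai2026}. Their chain passes through a policy to the right of \(s\), which need not exist when \(X\) is bounded above. Ours stays between \(t\) and \(s\).}

(ii) Put \(N=m-1\). Delete the policies of a strict single-peaked order one at a time, worst first, until only the peak remains. Each deletion removes the left or right end of the remaining interval. This is the standard bijection between such orders and the \(2^N\) sequences of left and right deletions. Let \(a_k\) and \(b_k\) count the left deletions among the first \(k\) made by \(A\) and \(B\). Then \(\tau_A<\tau_B\) means \(a_N<b_N\).

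We claim that Axiom \ref{ax:sc} holds if and only if \(a_k\le b_k\) for all \(k\). Suppose the inequality first fails at step \(k\). Just before that step both parties face the same interval \([t,s]\), from which \(A\) deletes \(t\) and \(B\) deletes \(s\). So the axiom fails. Conversely, suppose the inequality always holds, but \(s\succ_A t\) and \(t\succ_B s\) for some \(t<s\). Then \(A\) deletes \(t\) from the left, say at step \(k\), and \(B\) deletes \(s\) from the right, say at step \(k'\). Since \(b_k\ge a_k\), party \(B\) has deleted \(t\) by step \(k\), so \(k'<k\). Since \(k'-a_{k'}\ge k'-b_{k'}\), party \(A\) has deleted \(s\) by step \(k'\), so \(k<k'\). This contradiction proves the claim.

Now record the deletions of \(B\) and \(A\) alternately. Write \(+1\) for a left deletion by \(B\) or a right deletion by \(A\), and \(-1\) otherwise. This gives a walk of \(2N\) steps from \(0\) whose position at time \(2k\) is \(2(b_k-a_k)\). We must count the walks that avoid \(-2\) and end at \(2j\) for some \(j\ge1\). By the reflection principle their number is
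\[
\sum_{j\ge1}\left[\binom{2N}{N+j}-\binom{2N}{N+j+2}\right]
=\binom{2N}{N+1}+\binom{2N}{N+2}
=\binom{2m-1}{m-2}.
\]

Finally, suppose Axiom \ref{ax:agree} holds. If \(\tau_A=1\) or \(\tau_B=m\), one party's order is determined by its peak. Otherwise the axiom applies to all \(a\le\bar a=m-\tau_B\) and \(b\le\bar b=\tau_A-1\). If both parties prefer \(L_i(\bar b)\) to \(R_i(\bar a)\), then \(A\) prefers every policy on its left to every \(R_A(a)\) with \(a>\bar a\). Its other cross-side comparisons are those of \(B\). So \(A\)'s order is determined by \(\tau_A\) and \(B\)'s order. In the opposite case, \(B\)'s order is likewise determined by \(\tau_B\) and \(A\)'s order. This leaves at most \(2\cdot m\cdot2^{m-1}\) pairs.
\end{proof}

By Stirling's formula, Axiom \ref{ax:agree} covers a share \(O(m^{3/2}2^{-m})\) of the strict single-crossing pairs. Symmetric utilities are a special case of Axiom \ref{ax:agree} \citep[Proposition 3]{RayPai2026}. On a finite policy set, however, they account for every single-crossing pair once the policies may be unevenly spaced.

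\begin{proposition}
\label{prop:scale}
Axiom \ref{ax:sc} holds if and only if, for every finite interval \(J\subseteq X\) containing both ideal points, there is a strictly increasing \(h:J\to\mathbb R\) such that
\begin{equation}
\label{eq:scale}
x\succeq_i y\quad\Longleftrightarrow\quad |h(x)-h(\tau_i)|\le|h(y)-h(\tau_i)|
\end{equation}
for all \(x,y\in J\) and \(i\in\{A,B\}\).
\end{proposition}

\begin{proof}
Suppose such scales exist. If \(t<s\) and \(s\succeq_A t\), take \(J\) to contain \(s\) and \(t\). Then \(h(s)+h(t)\le2h(\tau_A)<2h(\tau_B)\), so \(s\succ_B t\).

Conversely, assume Axiom \ref{ax:sc} and fix \(J\). Call a decreasing homeomorphism \(f\) of \(\mathbb R\) a \emph{reflection} if \(f=f^{-1}\), or equivalently if \(y\le f(x)\Leftrightarrow x\le f(y)\). Say that it \emph{represents} party \(i\) if \(f(\tau_i)=\tau_i\) and, for \(x<y\) in \(J\), the party ranks \(y\) above, level with, or below \(x\) according as \(y<f(x)\), \(y=f(x)\), or \(y>f(x)\).

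We first find a reflection for each party. Choose a loss function \(\ell_i\) on \(J\) with \(\ell_i(\tau_i)=0\) and \(x\succeq_i y\Leftrightarrow\ell_i(x)\le\ell_i(y)\). Let \(\psi_i=-\ell_i\) to the left of \(\tau_i\) and \(\psi_i=\ell_i\) elsewhere. By Axiom \ref{ax:sp}, \(\psi_i\) is strictly increasing, so it extends to an increasing homeomorphism of \(\mathbb R\). For \(x<y\) in \(J\), the sign of \(\ell_i(y)^2-\ell_i(x)^2\) is that of \(\psi_i(y)+\psi_i(x)\). Hence the reflection \(f_i(x)=\psi_i^{-1}(-\psi_i(x))\) represents party \(i\).

We next separate the two reflections on the whole line. For \(x,y\in J\),
\begin{equation}
\label{eq:separate}
y\le f_A(x)\quad\Longrightarrow\quad y<f_B(x).
\end{equation}
For \(x<y\) this is Axiom \ref{ax:sc}. The case \(x>y\) follows because both inequalities are symmetric in \(x\) and \(y\). For \(x=y\) it says that \(x\le\tau_A\) implies \(x<\tau_B\). For \(\eta>0\), the map \(e(x)=f_B(x+\eta)-\eta\) is a reflection with \(e<f_B\). Since \(J\) is finite, we may take \(\eta\) so small that \eqref{eq:separate} holds with \(e\) in place of \(f_B\). Put \(f=\min\{f_A,e\}\). The condition \(y\le f(x)\) is symmetric in \(x\) and \(y\), so \(f\) is a reflection. For \(x,y\in J\), the choice of \(\eta\) gives \(y-f(x)\) the same sign as \(y-f_A(x)\). Thus \(f\) represents \(A\), and \(f<f_B\) everywhere.

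Finally we make both reflections linear. The increasing homeomorphism \(\Phi=f_B\circ f\) satisfies \(\Phi(x)>f(f(x))=x\). As it has no fixed point, the intervals \([\Phi^n(0),\Phi^{n+1}(0))\), \(n\in\mathbb Z\), partition \(\mathbb R\). We use the classical solution of Abel's equation: let \(k\) map \([0,\Phi(0)]\) linearly and increasingly onto \([0,1]\), and extend it by \(k(\Phi(x))=k(x)+1\). Then \(k\) is strictly increasing, and so is \(h=k-k\circ f\). Since \(f_B=\Phi\circ f\) and \(f\circ f_B=\Phi^{-1}\),
\[
h(f(x))=-h(x),\qquad
h(f_B(x))=\bigl(k(f(x))+1\bigr)-\bigl(k(x)-1\bigr)=2-h(x).
\]
In particular \(h(\tau_A)=0\) and \(h(\tau_B)=1\). So for \(x<y\) in \(J\), party \(i\) ranks \(y\) above, level with, or below \(x\) according as \(h(x)+h(y)\) is less than, equal to, or greater than \(2h(\tau_i)\). This is \eqref{eq:scale}.
\end{proof}

A party cannot copy a platform that it does not observe. The next proposition supplies a substitute for the copying argument. Its first step uses the known structure of correlated equilibria in two-person constant-sum games \citep[see][]{Forges1990}, which we prove in the form needed.

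\begin{proposition}
\label{prop:copy}
Let \(\mu\) be a correlated equilibrium. Suppose that \(\mu\) is a mixed-strategy equilibrium or that \(\lambda_A+\lambda_B=1\). Then:
\begin{enumerate}
\item[(i)] each party \(i\) is indifferent among the policies in \(S_i\), so \(|S_i|\le2\);
\item[(ii)] \(U_A\ge\lambda_A\) and \(U_B\ge\lambda_B\);
\item[(iii)] if both are equalities, every profile in \(S_A\times S_B\) is envy-free.
\end{enumerate}
\end{proposition}

\begin{proof}
We argue for party \(A\); the argument for \(B\) is symmetric. For \(s\in S_A\), put \(V_s=u_A(s,\mu(\cdot\mid s))\). The average of \(V_s\) under \(\mu_A\) is \(U_A\).

(i) It suffices to show that every \(s'\in S_A\) is an electoral best reply to \(\mu(\cdot\mid s)\) for every \(s\in S_A\), since then \(s\succeq_A s'\) for all such pairs. This is immediate if the platforms are independent. Suppose instead that \(\lambda_A+\lambda_B=1\), so that \(u_A(x,y)+u_B(y,x)=1\) for all \(x,y\). By \eqref{eq:average}, for every \(y\in X\),
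\[
\sum_{s'}\mu_A(s')u_A(s',y)=1-u_B(y,\mu_A)\ge1-U_B=U_A.
\]
Consequently
\[
V_s\ge\sum_{s'}\mu_A(s')\,u_A(s',\mu(\cdot\mid s))\ge U_A.
\]
As the \(V_s\) average to \(U_A\), both inequalities are equalities. No term \(u_A(s',\mu(\cdot\mid s))\) exceeds \(V_s\), so each term with \(s'\in S_A\) equals \(V_s\).

(ii) Since \(|S_B|\le2\), some \(t^*\in S_B\) loses to no member of \(S_B\). Announcing \(t^*\) yields at least \(\lambda_A\) against every \(\mu(\cdot\mid s)\). Hence \(V_s\ge\lambda_A\) for all \(s\in S_A\), and \(U_A\ge\lambda_A\).

(iii) If \(U_A=\lambda_A\), then \(V_s=\lambda_A\) for all \(s\in S_A\). If \(t^*\) beat another member of \(S_B\), we would have \(u_A(t^*,\mu_B)>\lambda_A\), contrary to \eqref{eq:average}. So the members of \(S_B\) tie. Every \(t\in S_B\) then yields exactly \(V_s\) against \(\mu(\cdot\mid s)\) and is an electoral best reply. Therefore \(s\succeq_A t\).
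\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Under Axiom \ref{ax:sp}, the following are equivalent.
\begin{enumerate}
\item[(i)] Party preferences satisfy single crossing (Axiom \ref{ax:sc}).
\item[(ii)] On every finite interval containing both ideal points, one strictly increasing scale makes both parties' preferences symmetric, in the sense of \eqref{eq:scale}.
\item[(iii)] No electorate of two voters has a pure-strategy equilibrium with mutual leapfrogging.
\item[(iv)] No electorate has a pure-strategy equilibrium with reversed order.
\item[(v)] For every electorate and all tie values with \(\lambda_A+\lambda_B=1\), reversed order has probability zero in every correlated equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:scale} gives the equivalence of (i) and (ii).

Assume (i), and let \(\mu\) be a correlated equilibrium with \(\lambda_A+\lambda_B=1\). Then \(U_A+U_B=1=\lambda_A+\lambda_B\), so both inequalities in Proposition \ref{prop:copy}(ii) are equalities. Every profile in \(S_A\times S_B\) is therefore envy-free, and by (i) none has reversed order. This proves (v).

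A pure-strategy equilibrium is a correlated equilibrium for all tie values, so (v) implies (iv). Clearly (iv) implies (iii). If (i) fails, some envy-free profile has reversed order. By Proposition \ref{prop:envy}, it exhibits mutual leapfrogging and is an equilibrium for an electorate of two voters. So (iii) implies (i).
\end{proof}

\begin{remark}
Theorem \ref{thm:main} and Proposition \ref{prop:count}(i) contain Theorem 1 of \citet{RayPai2026}. Single crossing is necessary for a guarantee that covers all electorates. It need not be necessary for a particular one, as Proposition \ref{prop:fixed} shows. Like their theorem, ours does not assert that an equilibrium exists.
\end{remark}

\begin{remark}
In pure strategies, single crossing excludes mutual leapfrogging even if office does not come first. Suppose only that each party has a transitive preference over pairs consisting of an electoral outcome and its own platform, weakly increasing in the outcome and agreeing with \(\succeq_i\) for each fixed outcome. At a leapfrogging profile, a losing party would gain by moving to its ideal point. A leapfrogging equilibrium is therefore tied. Since copying also gives a tie, it is envy-free, contrary to Axiom \ref{ax:sc}.
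\end{remark}

\section{The value of a tie}
\label{sec:ties}

Theorem \ref{thm:main}(v) assumes that the tie values sum to one. The example of Section \ref{sec:abstention} shows that some restriction is needed. We now find the exact restriction for each equilibrium concept, beginning with independent randomization.

\begin{theorem}
\label{thm:mixed}
Suppose Axioms \ref{ax:sp} and \ref{ax:sc} hold, and consider any electorate.
\begin{enumerate}
\item[(i)] If \(\max\{\lambda_A,\lambda_B\}>1/2\) or \(\lambda_A=\lambda_B=1/2\), reversed order has probability zero in every mixed-strategy equilibrium.
\item[(ii)] For all other tie values, mutual leapfrogging has probability \(0\) or \(1/4\) in every mixed-strategy equilibrium.
\end{enumerate}
For each pair of tie values in (ii), probability \(1/4\) occurs in a model with nine policies and symmetric party utilities.
\end{theorem}

\begin{proof}
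Fix a mixed-strategy equilibrium, and let \(\alpha\) and \(\beta\) be the probabilities that \(A\) and \(B\) win. If \(\alpha=\beta=0\), then \(U_i=\lambda_i\) for both parties. Proposition \ref{prop:copy}(iii) and Axiom \ref{ax:sc} then exclude reversed order.

Suppose now that \(\alpha+\beta>0\). Proposition \ref{prop:copy}(ii) reads
\[
(1-\lambda_A)\alpha\ge\lambda_A\beta,\qquad(1-\lambda_B)\beta\ge\lambda_B\alpha,
\]
so \(\alpha\) and \(\beta\) are both positive. Consider the matrix of payoffs \(u_A(s,t)\), with rows \(s\in S_A\) and columns \(t\in S_B\). It has at most two rows and two columns, and it contains both a \(1\) and a \(0\).

All rows give \(A\) the same expected electoral payoff, and all columns give \(B\) the same. Moreover, \(B\)'s payoff is a strictly decreasing function of the entry. So if one row is entrywise at least another, the two are identical, and the same holds for columns. If there were only one distinct row, each column would be constant, and so the whole matrix would be constant. Likewise there cannot be only one distinct column. The matrix is therefore \(2\times2\), with neither row entrywise at least the other, and neither column entrywise at least the other.

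Label its entries so that \(c_{11}>c_{21}\) and \(c_{22}>c_{12}\). For the columns, either \(c_{11}>c_{12}\) and \(c_{22}>c_{21}\), or both inequalities are reversed. The second case would give \(c_{11}>c_{21}>c_{22}>c_{12}>c_{11}\). Hence each diagonal entry exceeds each off-diagonal entry.

No entry is a tie. If a diagonal entry were a tie, its row would consist of a tie and a loss for \(A\), giving \(U_A<\lambda_A\). If an off-diagonal entry were a tie, its column would consist of a tie and a loss for \(B\), giving \(U_B<\lambda_B\). So \(A\) wins on the diagonal and \(B\) wins off it. Indifference then forces each party to mix equally, and \(U_A=U_B=1/2\).

Proposition \ref{prop:copy}(ii) now gives \(\max\{\lambda_A,\lambda_B\}\le1/2\). If both tie values equal \(1/2\), Proposition \ref{prop:copy}(iii) and Axiom \ref{ax:sc} again exclude reversed order. This proves (i). By Proposition \ref{prop:copy}(i), each party's two platforms lie on opposite sides of its ideal point. Among the four equally likely profiles, only the one pairing \(A\)'s right platform with \(B\)'s left platform can exhibit mutual leapfrogging. This proves (ii). The last assertion is the example of Section \ref{sec:abstention} and its mirror image.
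\end{proof}

For correlated equilibrium, the condition \(\lambda_A+\lambda_B=1\) cannot be relaxed in either direction. For any other sum there are equilibria sustained by electoral incentives alone, so that ideology never comes into play.

\begin{theorem}
\label{thm:correlated}
Suppose \(\lambda_A+\lambda_B\ne1\). There is an integer \(n\), depending only on the tie values, with the following property. If \(X\) contains at least \(n\) policies to the left of \(\tau_A\) and at least \(n\) to the right of \(\tau_B\), then, whatever the parties' rankings, some electorate has a correlated equilibrium in which mutual leapfrogging has probability one.
\end{theorem}

\begin{proof}
The three electoral outcomes give the payoff vectors \((1,0)\), \((0,1)\), and \((\lambda_A,\lambda_B)\). Since \(\lambda_A+\lambda_B\ne1\), they span a nondegenerate triangle. Its interior points are the expected payoffs of the lotteries that give all three outcomes positive probability.

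Put \(\kappa_i=\min\{\lambda_i,1/2\}\). Some point of the triangle exceeds \((\kappa_A,\kappa_B)\) in both coordinates. If \(\kappa_A+\kappa_B<1\), there is one on the edge from \((1,0)\) to \((0,1)\). Otherwise \(\kappa_A=\kappa_B=1/2\) and \(\lambda_A+\lambda_B>1\), and one of the other two edges contains a point \((c,c)\) with \(c>1/2\). We may therefore choose an interior point \((p_A,p_B)\) and a number \(\delta>0\) such that \(p_i-\delta\ge\kappa_i\) for both parties and \((p_A-\delta,p_B-\delta)\) is also interior. Let \(P\) and \(Q\) be the lotteries over outcomes that yield \((p_A,p_B)\) and \((p_A-\delta,p_B-\delta)\), respectively. Let \(W\) be the largest of the three ratios \(P(o)/Q(o)\).

Take a set \(S_A\) of \(n\) policies to the right of \(\tau_B\) and a set \(S_B\) of \(n\) policies to the left of \(\tau_A\). Put \(Y=S_A\cup S_B\). Assign outcomes independently to the unordered pairs of distinct policies in \(Y\), as follows. For \(s\in S_A\) and \(t\in S_B\), draw the outcome \(o(s,t)\) of the profile \((s,t)\) from \(Q\). A pair within \(S_B\) ties if \(\lambda_A\le1/2\), and otherwise has its winner chosen by a fair coin. Pairs within \(S_A\) are treated in the same way, using \(\lambda_B\). Define
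\[
w(s,t)=\frac{P(o(s,t))}{Q(o(s,t))}\in(0,W].
\]
Then \(\mathbb E[w(s,t)]=1\) and \(\mathbb E[w(s,t)u_A(s,t)]=p_A\).

For \(s\in S_A\) and \(y\in Y\setminus\{s\}\), let
\[
\Delta_A(s,y)=\sum_{t\in S_B}w(s,t)\bigl(u_A(s,t)-u_A(y,t)\bigr).
\]
The term indexed by \(t\) depends only on the pairs \(\{s,t\}\) and \(\{y,t\}\), or only on the first if \(t=y\). So the \(n\) terms are independent, and they lie in \([-W,W]\). For \(t\ne y\), the payoff \(u_A(y,t)\) is independent of \(w(s,t)\). Its mean is \(p_A-\delta\) if \(y\in S_A\) and \(\kappa_A\) if \(y\in S_B\). Each term with \(t\ne y\) therefore has mean at least \(\delta\). For large \(n\),
\[
\mathbb E[\Delta_A(s,y)]\ge(n-1)\delta-W\ge n\delta/2.
\]
By the inequality of \citet{Hoeffding1963}, a sum of \(n\) independent variables with values in \([-W,W]\) falls at least \(a>0\) below its mean with probability at most \(\exp(-a^2/(2nW^2))\). Hence
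\[
\Pr[\Delta_A(s,y)\le0]\le\exp\bigl(-n\delta^2/(8W^2)\bigr).
\]
The same bound holds for
\[
\Delta_B(t,y)=\sum_{s\in S_A}w(s,t)\bigl(u_B(t,s)-u_B(y,s)\bigr),\qquad t\in S_B,\ y\in Y\setminus\{t\}.
\]
There are fewer than \(4n^2\) sums in all. Fix \(n\) so large that also \(4n^2\exp(-n\delta^2/(8W^2))<1\). This choice depends only on the tie values. Some assignment of outcomes then makes every sum positive.

By Proposition \ref{prop:margins}, there is an electorate that realizes this assignment and in which policies outside \(Y\) lose to those in \(Y\). Let \(\mu\) be the distribution on \(S_A\times S_B\) proportional to \(w\). The inequality \(\Delta_A(s,y)>0\) says that, against \(\mu(\cdot\mid s)\), platform \(s\) has a strictly higher electoral payoff than \(y\). In particular its payoff is positive, whereas policies outside \(Y\) yield zero. Thus \(s\) is the unique electoral best reply, and hence a best reply. The same holds for each \(t\in S_B\). So \(\mu\) is a correlated equilibrium, and every profile in its support exhibits mutual leapfrogging.
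\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For office-first parties with single-peaked preferences, single crossing is the exact condition under which no electorate supports leapfrogging in pure strategies. When ties are settled by a lottery for office, the same condition preserves the order of the parties in every correlated equilibrium. For general tie values it limits leapfrogging under independent randomization to probability \(1/4\). If the tie values do not sum to one and there are enough policies beyond both ideal points, some electorate makes leapfrogging certain in a correlated equilibrium.

\end{document}
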